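# THE ROUND COMPLEXITY OF EQUILIBRIUM IN LARGE FAIR VALUE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the time needed to reach equilibrium in a Fair Value Game (FVG) grows with the number $n$ of agents. Coalition values are unknown, identity-dependent, monotone and submodular. Error is measured by *total exploitability*, the sum of all agents' gains from deviating. Up to factors polynomial in the number of tasks and the inverse error, the optimal exponent of $n$ is $0$ for correlated equilibria, $1/2$ for mixed Nash equilibria, and $1$ for pure Nash equilibria. The upper bounds use only bandit feedback, with no communication. The lower bounds hold for two tasks, at inverse-polylogarithmic error, against a coordinator that makes polynomially many exact value queries per round. For such a coordinator we obtain the whole trade-off: if $V$ agents may depart from their modal tasks in expectation, the round complexity at this error is $n^{1\pm o(1)}/\sqrt{V+1}$. It follows that approximate local optima of monotone submodular functions require almost linear adaptivity, although $(1-1/e-\varepsilon)$-approximate global optima require only polylogarithmic adaptivity.

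## 1 INTRODUCTION

A crowdsourcing market or a robot fleet may spread a very large population over a few tasks. Paying each agent her marginal contribution turns this allocation problem into a fair value game (Augustine et al., 2015), whose equilibria achieve at least half of the optimal value (Vetta, 2002). We ask how long a large population needs to find one.

The `OSD-FW` paper (Anonymous, n.d.) gives decentralized Frank–Wolfe methods for FVGs and identifies their stationarity measure with total exploitability. Its bounds require order $n^6$ rounds with oracle feedback and $n^8$ with bandit feedback. That paper notes that these horizons far exceed what its experiments need, uses submodularity only for a smoothness constant, and asks for lower bounds.

Total exploitability is the informative measure when $n$ is large. If the total value is at most one, the average payoff is at most $1/n$, so the largest individual gain can be tiny at a useless allocation. For example, let one task have value $|C|/n$ and another have value zero. Placing everyone on the second task gives Nash gap $1/n$, value zero, and total exploitability one.

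Our main contribution is the exact exponent of $n$ for each of three equilibrium notions (Table 1). The exponents are the same for isolated agents who observe only their own payoffs and for a coordinator with a parallel value oracle. No drift correction, communication protocol or counterfactual feedback can improve them.

**Table 1:** Dependence on $n$ of the number of rounds needed for total exploitability $\varepsilon$. Factors polynomial in the number of tasks and $1/\varepsilon$ are omitted.

| Equilibrium | `OSD-FW` | Bandit upper bound (Theorem 1) | Parallel-oracle lower bound (Theorem 3) |
|---|---|---|---|
| Correlated | as for mixed | $O(1)$ | trivial |
| Mixed Nash | $n^8$ (bandit), $n^6$ (oracle) | $O(\sqrt n)$ | $n^{1/2-o(1)}$ |
| Pure Nash | none | $O(n)$ | $n^{1-o(1)}$ |

Our upper bounds are shown for noise on the scale of the payoffs. The `OSD-FW` bounds allow noise on the scale of an entire task's value. Under that noise our bounds grow by $n^2$, giving $n^{5/2}$ for mixed equilibria.

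The sublinear upper bounds rest on one consequence of submodularity. Once all agents explore a little, the root-mean-square marginal contributions have a sum bounded independently of $n$.

The lower bound is the main technical work. It hides a chain of almost $n$ sequential discoveries inside a monotone submodular function, while keeping total exploitability above $1/\mathrm{polylog}(n)$ until the last discovery is made.

## 2 RELATED WORK

Bandit guarantees for potential games usually concern the largest individual gain. Examples are the $T^{4/5}$ Nash regret of Dong et al. (2024), the $\varepsilon^{-3}$ sample bound of Song et al. (2021), and the Markov-game results of Etesami (2026). Converting such a bound to total exploitability requires accuracy $\varepsilon/n$. We know of no earlier bound sublinear in $n$ for general FVGs.

Our algorithms are standard: mini-batch Frank–Wolfe with exploration (Cui et al., 2022), regret matching (Hart & Mas-Colell, 2000), and best response with inertia. What is new is their analysis. The coupling in Lemma 2 is a second-moment relative of the boosting argument used by Feldman & Vondrák (2016).

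Balkanski & Singer (2018) introduced adaptive complexity for submodular maximization. Under a matroid constraint, a $(1-1/e-\varepsilon)$-approximation takes $\mathrm{poly}(\log n,1/\varepsilon)$ rounds (Balkanski et al., 2019; Chekuri & Quanrud, 2019). Polynomial round lower bounds are known for maximization at polynomially small error (Li et al., 2020) and for exact minimization (Chakrabarty et al., 2021). Brânzei et al. (2026) study local search in rounds for unrestricted functions. Babichenko & Rubinstein (2020) prove hardness for many-player potential games at exponentially small error. Our lower bound is polynomial in $n$ already at inverse-polylogarithmic error.

The closest lower-bound techniques are the hidden directions of Nemirovski (1994), the chain function of Carmon et al. (2020), and its parallel version by Zhou et al. (2025). Our link function $h$ adapts that of Carmon et al., and the final hiding argument is standard. In those chains many links can be active at once. Rescaling them to bounded payoffs therefore leaves a length of only $\mathrm{poly}(1/\varepsilon)$. Adding a concave function of cardinality to enforce submodularity is also standard (cf. Narasimhan & Bilmes, 2005). Section 4 uses a nested chain, periodic hiding, and a multiscale version of this concave correction.

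## 3 PROBLEM FORMULATION

There are $n$ agents and $m\ge2$ tasks. Agent $i$ chooses a task $s_i$ from a nonempty set $S_i$. Let $N_j=\{i:j\in S_i\}$ and $C_j(\mathbf s)=\{i:s_i=j\}$. Task $j$ has a monotone submodular value $v_j:2^{N_j}\to\mathbb R_{\ge0}$ with $v_j(\emptyset)=0$. We normalize so that $\sum_jv_j(N_j)\le1$. Write

$$\delta_{ij}(C)=v_j(C\cup\{i\})-v_j(C\setminus\{i\}),\qquad X_{ij}(\mathbf s)=\delta_{ij}(C_j(\mathbf s)).$$

Agent $i$ earns $u_i(\mathbf s)=X_{i,s_i}(\mathbf s)$, and the total value is $\Phi(\mathbf s)=\sum_jv_j(C_j(\mathbf s))$. For a product distribution $\pi$, put $g_{ij}(\pi)=\mathbb E_\pi X_{ij}$, $U_i(\pi)=\mathbb E_\pi u_i$ and $\bar\Phi(\pi)=\mathbb E_\pi\Phi$.

**Definition 1.** The *total exploitability* of a distribution $\mathcal D$ over profiles is

$$\mathsf{Ex}(\mathcal D)=\sum_i\ \max_{\phi:S_i\to S_i}\mathbb E_{\mathbf s\sim\mathcal D}\big[X_{i,\phi(s_i)}(\mathbf s)-u_i(\mathbf s)\big].$$

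The *spread* of a product distribution $\pi$ is $\sum_i(1-\max_j\pi_i(j))$.

**Interpretation.** $\mathsf{Ex}$ vanishes exactly at correlated equilibria. For a product distribution it equals $\sum_i(\max_jg_{ij}-U_i)$, the Frank–Wolfe gap of the `OSD-FW` paper. Pure profiles have spread zero, and all mixed profiles have spread at most $n$.

The following facts are standard. All proofs are in Appendix A.

**Lemma 1.**

(a) $\sum_iu_i(\mathbf s)\le\Phi(\mathbf s)\le1$.

(b) For mixed profiles $\pi,\mu$, let $\pi^\alpha_i=\pi_i+\alpha(\mu_i-\pi_i)$. Then $\frac d{d\alpha}\bar\Phi(\pi^\alpha)=\sum_i\langle g_i(\pi^\alpha),\mu_i-\pi_i\rangle$.

(c) $\max\Phi\le2\,\mathbb E_{\mathcal D}\Phi+\mathsf{Ex}(\mathcal D)$.

### 3.1 Learning models

**Bandit feedback.** Agents know $n,m,\varepsilon$, a noise level $\kappa\ge1$, and the round number. They randomize independently and do not communicate. After profile $\mathbf s$ is played, agent $i$ observes only a number $Y_i$. Conditionally on $\mathbf s$ and the past,

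$$\mathbb EY_i=u_i(\mathbf s),\qquad \mathbb EY_i^2\le\kappa^2\big(u_i(\mathbf s)^2+n^{-2}\big).\tag{1}$$

Exact payoffs satisfy (1) with $\kappa=1$. Arbitrary unbiased observations in $[-1,1]$ satisfy it with $\kappa=n$.

**Parallel oracle.** In each round a coordinator submits $\mathrm{poly}(n,m,1/\varepsilon)$ pairs $(j,C)$ and receives the exact values $v_j(C)$. With exact values, this model simulates bandit feedback and both oracle models of the `OSD-FW` paper, round for round.

### 3.2 An envelope for marginal contributions

Fix $0<q\le1/m$. Call $\pi$ *$q$-interior* if $\pi_i(j)\ge q$ whenever $j\in S_i$.

**Lemma 2.** There are numbers $a_{ij}\ge0$ with $\sum_{i,j}a_{ij}\le3/q$ such that $\mathbb E_\pi X_{ij}^2+n^{-2}\le a_{ij}^2$ for every $q$-interior $\pi$.

**Lemma 3.** Let $\pi,\mu$ be $q$-interior and $\alpha\in[0,1]$. For every function $Z$ of the profile,

$$\frac d{d\alpha}\mathbb E_{\pi^\alpha}Z=\mathbb E_{\pi^\alpha}[ZW],\qquad W=\sum_i\frac{\mu_i(s_i)-\pi_i(s_i)}{\pi^\alpha_i(s_i)}.$$

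The summands of $W$ are independent and centered, with magnitude at most $1/q$ and variance at most $2/q$. Consequently

$$\sum_{i,j}|g_{ij}(\pi^\alpha)-g_{ij}(\pi)|\le\alpha L,\qquad L=5\sqrt n\,q^{-3/2}.$$

**Interpretation.** The estimation error summed over the population does not grow with $n$. All agents can also move simultaneously by about $n^{-1/2}$ before their estimates become stale.

### 3.3 Algorithms

Let $\varepsilon\in(0,1)$, $\gamma=\varepsilon/8$ and $q=\gamma/m$. For a distribution $\nu$ on $S_i$, write $[\nu]_\gamma=(1-\gamma)\nu+\gamma\,\mathrm{Unif}(S_i)$. We identify a task with its point mass. The one-sample estimator is

$$\hat g_{ij}=Y_i\,\mathbf 1\{s_i=j\}/\pi_i(j).\tag{2}$$

**Variant C (correlated).** Agent $i$ keeps a matrix $Q_i$ indexed by $S_i\times S_i$, initially zero. In each round she takes a stationary distribution $\nu_i$ of the Markov chain with transition rates $Q_i^+$, the entrywise positive part. She plays $\pi_i=[\nu_i]_\gamma$ and adds $\nu_i(j)(\hat g_{ij'}-\hat g_{ij})$ to $Q_i(j,j')$.

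**Variant M (mixed).** Policies start uniform. An epoch has $b=\lceil576\kappa^2/(q^3\varepsilon^2)\rceil$ rounds, during which agent $i$ plays $\pi_i$ and averages (2). Let $\hat\jmath_i$ maximize this average and set $\mu_i=[\hat\jmath_i]_\gamma$. She then updates $\pi_i\leftarrow\pi_i+\eta(\mu_i-\pi_i)$, with $\eta=\varepsilon/(4L)$.

**Variant P (pure).** Each agent holds a task. An epoch has $mb$ rounds, with $b=\lceil256\kappa^2m/\varepsilon^2\rceil$. At its start each agent becomes active with probability $\eta=\varepsilon/(8n)$. Inactive agents play their held tasks. An active agent samples each feasible task $b$ times and afterwards holds one with the highest average observation.

Variants M and P run for $J=\lceil4/(\eta\varepsilon)\rceil$ epochs.

### 3.4 Convergence analysis

**Theorem 1.** Consider any FVG under bandit feedback, and let $\pi^t$ be the mixed profile played in round $t$.

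(a) For a horizon $T=O(\kappa^2m^5\varepsilon^{-5})$, Variant C satisfies $\mathbb E\,\mathsf{Ex}(\mathcal D)\le\varepsilon$, where $\mathcal D$ is the uniform mixture of $\pi^1,\dots,\pi^T$.

(b) Variant M uses $T=O(\kappa^2\sqrt n\,m^{9/2}\varepsilon^{-17/2})$ rounds and satisfies $\frac1T\sum_t\mathbb E\,\mathsf{Ex}(\pi^t)\le\varepsilon$.

(c) Variant P uses $O(\kappa^2n\,m^2\varepsilon^{-4})$ rounds. The pure profile held at the start of a uniformly random epoch has expected total exploitability at most $\varepsilon$.

A parallel oracle interpolates between the last two bounds.

**Theorem 2.** For every $V\in[0,n]$, a parallel-oracle algorithm finds a mixed profile with spread at most $V$ and expected total exploitability at most $\varepsilon$ in

$$O\Big(\frac{n}{\sqrt{V+1}}\cdot\frac{m^2\log(nm/\varepsilon)}{\varepsilon^4}\Big)\ \text{rounds}.$$

## 4 LOWER BOUND

**Theorem 3.** Fix $c\ge1$. For all sufficiently large $n$ and every $V\in[0,n]$, there are a distribution over two-task FVGs and an integer

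$$K\ \ge\ \frac{n^{1-O(1/\log\log n)}}{\sqrt{V+1}}$$

with the following property. Suppose a randomized algorithm makes fewer than $K$ rounds of at most $n^c$ exact value queries, and then lists at most $n^c$ mixed profiles. With probability $1-O(1/n)$, every listed profile of spread at most $V$ has total exploitability greater than $(\log n)^{-7}$.

In these games one task is additive, and all marginal contributions lie in $[0,1/n]$.

Define the *population exponent* of an equilibrium notion as the infimum of the numbers $a\ge0$ for which $n^a\,\mathrm{poly}(m,1/\varepsilon)$ rounds suffice to reach expected total exploitability $\varepsilon$.

**Corollary 1.** The population exponents of correlated, mixed Nash and pure Nash equilibrium are $0$, $1/2$ and $1$. This holds both under bandit feedback with fixed $\kappa$ and with a parallel oracle.

The matroid algorithm of Buchbinder & Feldman (2024) is built on finding an independent set $S$ such that

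$$\sum_{e\in S'}f(e\mid S-e)-\sum_{e\in S}f(e\mid S-e)\le\varepsilon f(\mathrm{OPT})\quad\text{for all independent }S'.\tag{3}$$

Here $f(e\mid A)=f(A\cup\{e\})-f(A)$.

**Corollary 2.** Let $f$ be monotone submodular on $2n$ elements, under a partition matroid. With polynomially many queries per round, achieving (3) for $\varepsilon=(\log n)^{-7}$ with constant probability requires $n^{1-o(1)}$ rounds in the worst case.

### 4.1 Parameters

Logarithms are natural. Fix a nondecreasing $C^\infty$ function $\lambda$ that equals $0$ on $(-\infty,0]$, is positive elsewhere, and equals $1$ on $[1,\infty)$. Let $D$ be the least odd integer above $2000(c+3)\log n$. Set

$$B=\lceil\log n\rceil,\quad R=15\|\lambda'\|_\infty B,\quad P=C_1B^3D,\quad\Gamma=P\log n,\quad\omega=\frac1{5D\Gamma},$$

where $C_1$ is the absolute constant from Lemma 5(d). The scales of the construction are

$$r_0=\frac{PD\log^2n\,\sqrt{V+1}}{n},\qquad r_\ell=r_0R^\ell\quad(0\le\ell\le k),\qquad k=\lfloor\log_R(\omega/r_0)\rfloor.$$

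Thus $r_k\le\omega$ and $k\le\log n/\log\log n$. For vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute entries.

### 4.2 A nested chain

Define the following smooth functions:

$$\chi(z)=\lambda(3-|z|),\qquad\beta(z)=\lambda(|z|-3),\qquad\sigma(z)=\int_0^z\chi(t)\,dt,$$

$$\rho(z)=2\int_0^z\lambda(|t|-1)\lambda(5-|t|)\,dt,\qquad h(e,z)=\lambda(|e|-1)\big(3\operatorname{sgn}e+\sigma(z)\big).$$

Let $f_0(w)=r_0\sigma(w)$, a function of one variable of *level* $0$. For $\ell\ge1$, the ordered variables of $f_\ell$ are $(\mathbf w^1,z_1,\dots,\mathbf w^B,z_B)$. Each block $\mathbf w^p$ is a variable list for $f_{\ell-1}$, with last entry $e_p$. Each $z_p$ is a new variable of level $\ell$. Put

$$f_\ell=r_\ell\sum_{p=1}^B\big[\rho(z_p)+h(e_p,z_p)\big]+\sum_{p=1}^B\theta_p\,f_{\ell-1}(\mathbf w^p),\qquad\theta_p=\chi(z_p)\prod_{p'<p}\beta(z_{p'}).\tag{4}$$

Write the variables of $f_k$ in order as $w_1,\dots,w_K$, and let $\ell(t)$ be the level of $w_t$. Then $B^k\le K\le3B^k\le n$. Since $R/B$ is a constant,

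$$K\ge R^k(B/R)^k\ge\frac{\omega}{Rr_0}\,e^{-O(k)}=\frac{n^{1-O(1/\log\log n)}}{\sqrt{V+1}}.\tag{5}$$

Unrolling (4) gives $f_k=\sum_{\ell=0}^kf^{[\ell]}$. The *level part* $f^{[\ell]}$ has one term $\Theta\cdot H$ for each copy of $f_\ell$. Here $H$ is that copy's first sum in (4), including the factor $r_\ell$, or $r_0\sigma$ if $\ell=0$. The factor $\Theta$ is the product of the masks $\theta_p$ leading to the copy.

**Lemma 4.**

(a) If $|w_K|\le2$, then some $t$ has $|w_t|\le4$ and $\partial f_k/\partial w_t\ge r_{\ell(t)}$.

(b) Let $1\le\tau\le K$. If $|w_t|\le1$ for all $t\ge\tau$, then setting $w_t=0$ for all $t>\tau$ changes no level part.

**Interpretation.** The gradient cannot vanish before the last variable moves, and variables become visible one at a time. The masks select at most one copy on each level, which keeps the gradient small despite the length of the chain.

### 4.3 Periodic keys

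A random linear form on the cube, normalized by $n$, fluctuates by $n^{-1/2}$. A threshold on it therefore hides nothing at finer scales. We instead require many periodic functions to align.

For $t\le K$ and $d\le D$, draw $\xi_{td}\in\{\pm1\}^n$ and $\varphi_{td}\in[-\pi,\pi]$, all uniformly and independently. The family $(\xi_{td},\varphi_{td})_{d\le D}$ is *seed $t$*. Let $\xi_0$ be the all-ones vector. For $x\in[-1,1]^n$ and each index $\iota\in\{0\}\cup([K]\times[D])$, put $y_\iota(x)=\langle\xi_\iota,x\rangle/n$.

With $I_t=\lceil\omega/r_{\ell(t)}\rceil$, define a truncated cosine

$$\psi_t(z)=1-(1-\cos z)\,\lambda\big(1+4(2\pi I_t-|z|)\big).$$

It equals $\cos z$ for $|z|\le2\pi I_t$ and exceeds $0.9$ elsewhere. It is constant for $|z|\ge2\pi I_t+\frac14$. Its first two derivatives are bounded by an absolute constant.

For $z\in\mathbb R^D$ let $\mathsf M(z)=\mathbb E\operatorname{median}(z+\zeta)$. The coordinates of $\zeta$ are independent, with a fixed smooth density supported in $[-\frac1{20},\frac1{20}]$. *Key $t$* is

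$$w_t(y)=10\,\mathsf M\Big(\big(\psi_t(y_{td}/r_{\ell(t)}+\varphi_{td})\big)_{d\le D}\Big).$$

It is *dormant* at $x$ if $|w_t(y(x))|\le1$. Let $G_\ell(y)=f^{[\ell]}(w(y))$.

**Lemma 5.**

(a) For fixed $x\in[-1,1]^n$, key $t$ is dormant except with probability $3n^{-c-3}$ over seed $t$.

(b) If $|w_t(y)|\le4$, then $|\partial w_t/\partial y_{td}|\ge8/(Dr_{\ell(t)})$ for some $d$.

(c) If $|y_{td}|>16\omega$, then $\partial w_t/\partial y_{td}=0$.

(d) For a suitable absolute constant $C_1$, we have $|G_\ell|\le Pr_\ell$, $\|\nabla G_\ell\|_1\le P$ and $\|\nabla^2G_\ell\|_1\le P/r_\ell$ everywhere.

### 4.4 The game

Dominating the Hessian of $G_0$ by a concave quadratic in $y_0$ would inflate payoffs by a factor $1/r_0$. We instead confine level $\ell$ to the slab $|y_0|\le3r_\ell$ and concentrate its concave correction there. With $\Lambda=C_2P$ for a large absolute constant $C_2$, define

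$$\Psi(y)=\sum_{\ell=0}^k\Big[\chi(y_0/r_\ell)\,G_\ell(y)-\Lambda\sqrt{r_\ell^2+y_0^2}\Big],\qquad F(x)=\Psi(y(x)).\tag{6}$$

Every agent may choose either of two tasks, $+$ and $-$. Let $x^C$ equal $+1$ on $C$ and $-1$ elsewhere. Set

$$v_+(C)=\frac{F(x^C)-F(x^\emptyset)}{6\Gamma}+\frac{|C|}{3n},\qquad v_-(C)=\frac{|C|}{3n}.\tag{7}$$

**Lemma 6.** For every choice of seeds, $\|\nabla\Psi\|_1\le\Gamma$ and $\|\nabla^2\Psi\|_1=O(P/r_0)$. Moreover, (7) is a normalized FVG with all marginal contributions in $[0,\frac2{3n}]$.

Call the seeds *incoherent* if $|\langle\xi_\iota,\xi_{\iota'}\rangle|\le\omega n$ for all $\iota\ne\iota'$.

**Lemma 7.** Suppose the seeds are incoherent. Let $\pi$ have spread at most $V$ and mean vector $x\in[-1,1]^n$. If key $K$ is dormant at $x$, then $\mathsf{Ex}(\pi)\ge1/(3D\Gamma)>(\log n)^{-7}$.

Theorem 3 follows because each round reveals at most one seed (Appendix A.8).

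## 5 CONCLUSION

The time a large population needs to equilibrate depends on the randomness allowed in the outcome. Correlation removes the dependence on $n$, independent mixing gives exponent $1/2$, and a deterministic assignment gives exponent $1$. When noise is on the scale of the payoffs, own-payoff feedback already attains all three exponents.

Three limitations remain. The lower bound is asymptotic and needs error $(\log n)^{-7}$, so the case of constant error is open. The powers of $m$ and $1/\varepsilon$ in Theorem 1 are not optimized, and for mixed equilibria they exceed those of `OSD-FW`. Finally, we do not determine the optimal exponents when the noise is much larger than a typical payoff.

## REFERENCES

Anonymous. Decentralized online learning with bandit feedback in fair value games. Submission 36085, n.d.

J. Augustine, N. Chen, E. Elkind, A. Fanelli, N. Gravin, and D. Shiryaev. Dynamics of profit-sharing games. *Internet Mathematics*, 2015.

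Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. arXiv:2011.06660, 2020.

E. Balkanski, A. Rubinstein, and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

S. Brânzei, I. Panageas, and D. Paparas. The query complexity of local search in rounds on general graphs. arXiv:2601.13266, 2026.

N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. arXiv:2408.03583, 2024.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474, 2021.

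C. Chekuri and K. Quanrud. Parallelizing greedy for submodular set function maximization in matroids and beyond. *STOC*, 2019.

Q. Cui, Z. Xiong, M. Fazel, and S. Du. Learning in congestion games with bandit feedback. *NeurIPS*, 2022.

J. Dong, B. Wang, and Y. Yu. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. *AISTATS*, 2024.

S. R. Etesami. High-probability Nash regret for decentralized learning in Markov α-potential games. arXiv:2609.14959, 2026.

V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM Journal on Computing*, 2016.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. arXiv:2002.09130, 2020.

M. Narasimhan and J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. *UAI*, 2005.

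A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.

A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.

H. Zhou, A. Han, A. Takeda, and M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045, 2025.

## A PROOFS

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Order the members of a coalition $C$. Their marginal contributions to their predecessors sum to $v_j(C)$. By submodularity each is at least $\delta_{ij}(C)$, so

$$\sum_{i\in C}\delta_{ij}(C)\le v_j(C).\tag{8}$$

This gives (a). The difference $\Phi(j,\mathbf s_{-i})-X_{ij}(\mathbf s)$ does not depend on $j$, so multilinearity gives (b). For any profile $\mathbf s^*$,

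$$\Phi(\mathbf s^*)\le\sum_jv_j\big(C_j(\mathbf s)\cup C_j(\mathbf s^*)\big)\le\Phi(\mathbf s)+\sum_iX_{i,s_i^*}(\mathbf s).$$

Taking expectations and applying (a) gives (c). □

*Proof of Lemma 2.* Fix $j$. Let $A,A'$ be independent subsets of $N_j$, each containing every element independently with probability $q/2$. Put $a_{ij}=\mathbb E\,\delta_{ij}(A)+1/n$. Since $\delta_{ij}(A)$ is independent of the event $i\in A$, (8) gives

$$\tfrac q2\sum_i\mathbb E\,\delta_{ij}(A)=\mathbb E\sum_{i\in A}\delta_{ij}(A)\le v_j(N_j).$$

Hence $\sum_{i,j}a_{ij}\le2/q+m\le3/q$.

The set $A\cup A'$ has independent memberships of probability at most $q$. It can therefore be coupled to lie inside $C_j(\mathbf s)$ for $\mathbf s\sim\pi$. The function $\delta_{ij}$ is nonnegative and nonincreasing, so $X_{ij}^2\le\delta_{ij}(A)\delta_{ij}(A')$. Thus $\mathbb EX_{ij}^2\le(\mathbb E\,\delta_{ij}(A))^2$. □

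*Proof of Lemma 3.* Differentiating $\prod_i\pi_i^\alpha(s_i)$ gives the identity. Summand $i$ has mean $\sum_j(\mu_i(j)-\pi_i(j))=0$, magnitude at most $1/q$, and variance at most $\|\mu_i-\pi_i\|_2^2/q\le2/q$. Cauchy–Schwarz and Lemma 2 give $|\frac d{d\alpha}g_{ij}(\pi^\alpha)|\le a_{ij}\sqrt{2n/q}$. Now sum and integrate. □

### A.2 Proof of Theorem 1

At a $q$-interior profile, (1) and Lemma 2 show that the estimator (2) satisfies, given the past,

$$\mathbb E\hat g_{ij}=g_{ij}(\pi),\qquad\mathbb E\hat g_{ij}^2\le\kappa^2a_{ij}^2/q.\tag{9}$$

**Step 1 (Variant C: regret).** Fix $i$, and write $a_i=\sum_ja_{ij}$ and $g^t_i=g_i(\pi^t)$. Let $\Delta^t$ be the increment of $Q_i$ in round $t$. Stationarity of $\nu_i^t$ gives $\langle Q_i^+,\Delta^t\rangle=0$. In Frobenius norm, therefore,

$$\|(Q_i+\Delta^t)^+\|^2\le\|Q_i^++\Delta^t\|^2=\|Q_i^+\|^2+\|\Delta^t\|^2.$$

The vector $\hat g_i$ has at most one nonzero entry, so $\|\Delta^t\|^2\le m\|\hat g_i\|_2^2$. By (9), the final matrix satisfies $\mathbb E\|Q_i^+\|^2\le Tm\kappa^2a_i^2/q$.

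Let $\bar Q_i(j,j')=\sum_t\nu_i^t(j)(g^t_{ij'}-g^t_{ij})$. Orthogonality of martingale differences gives the same bound for $\mathbb E\|Q_i-\bar Q_i\|^2$. The swap regret $\mathrm{SR}_i=\sum_j\max_{j'}\bar Q_i(j,j')$ is at most $\sqrt m\,\|\bar Q_i^+\|$. Hence

$$\sum_i\mathbb E\,\mathrm{SR}_i\le2m\kappa\sqrt{T/q}\,\sum_ia_i\le6m\kappa q^{-3/2}\sqrt T.$$

**Step 2 (Variant C: exploration).** For every $\phi:S_i\to S_i$, nonnegativity of $g$ gives

$$\sum_{t,j}\pi_i^t(j)\big(g^t_{i,\phi(j)}-g^t_{ij}\big)\le(1-\gamma)\mathrm{SR}_i+\gamma\max_j\sum_tg^t_{ij}\le\mathrm{SR}_i+\gamma\sum_t\langle\nu_i^t,g_i^t\rangle.$$

By Lemma 1(a), $(1-\gamma)\sum_i\langle\nu_i^t,g_i^t\rangle\le1$. Taking $T=\lceil144m^2\kappa^2/(q^3\varepsilon^2)\rceil$ gives $\mathbb E\,\mathsf{Ex}(\mathcal D)\le\varepsilon/2+\gamma/(1-\gamma)\le\varepsilon$. This proves (a).

**Step 3 (An ascent criterion).** Suppose an epoch takes the state $\pi$ to $\pi'$ with

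$$\mathbb E[\bar\Phi(\pi')-\bar\Phi(\pi)\mid\text{past}]\ge\eta\big(\tfrac34\mathsf{Ex}(\pi)-\tfrac38\varepsilon\big).\tag{10}$$

Sum over $J\ge4/(\eta\varepsilon)$ epochs and use $0\le\bar\Phi\le1$. The average of $\mathbb E\,\mathsf{Ex}$ is then at most $\frac43(\frac38+\frac14)\varepsilon<\varepsilon$. The stated horizons are $J$ times the epoch lengths, so it remains to prove (10).

**Step 4 (Variant M).** Let $\mathrm{err}$ be the sum over $i,j$ of the absolute errors of the epoch averages. By (9), $\mathbb E\,\mathrm{err}\le3\kappa q^{-3/2}b^{-1/2}\le\varepsilon/8$. We have $\sum_ig_{i\hat\jmath_i}\ge\sum_i\max_jg_{ij}-\mathrm{err}$ and $\sum_iU_i\le1$. Therefore

$$\sum_i\langle g_i(\pi),\mu_i-\pi_i\rangle\ge(1-\gamma)\mathsf{Ex}(\pi)-\gamma-\mathrm{err}.\tag{11}$$

By Lemmas 1(b) and 3, the gain in $\bar\Phi$ is at least $\eta$ times the right side of (11), minus $\eta^2L/2=\eta\varepsilon/8$. This gives (10).

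**Step 5 (Variant P).** Let $\mathbf s$ be the held profile and $A$ the active set. Suppose first that $A=\{i\}$. By (1), the largest error among agent $i$'s averages has expectation at most

$$\kappa\sqrt{m/b}\,\big(\max_jX_{ij}(\mathbf s)+1/n\big).$$

Her gain equals the gain in $\Phi$, and falls short of her best-response gain by at most twice that error. By Lemma 1(a), $\sum_i\max_jX_{ij}\le\mathsf{Ex}(\mathbf s)+1$. These conditional expected gains therefore sum over $i$ to at least

$$\mathsf{Ex}(\mathbf s)-\tfrac\varepsilon8\big(\mathsf{Ex}(\mathbf s)+2\big)\ge\tfrac78\mathsf{Ex}(\mathbf s)-\tfrac\varepsilon4.$$

Each singleton has the same probability $\eta(1-\eta)^{n-1}\in[\frac78\eta,\eta]$.

For $|A|\ge2$, weight each agent by her marginal contribution to her predecessors in her coalition. The weights sum to $\Phi(\mathbf s)\le1$. By submodularity, removing $A$ loses at most its weight, and by monotonicity reinserting its members loses nothing. Each agent is active together with another with probability at most $n\eta^2$. The expected loss from this case is thus at most $n\eta^2=\eta\varepsilon/8$. Since $(7/8)^2>3/4$, (10) follows. □

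### A.3 Proof of Theorem 2

For $V<1$, simulate Variant P with $\kappa=1$. Otherwise set $\gamma=\varepsilon V/(8n)$ and $q=\gamma/m$.

**Step 1 (Algorithm).** Maintain a pure profile $\mathbf s$ and let $\pi_i=[s_i]_\gamma$. The spread of $\pi$ is at most $n\gamma\le V$. In one round, estimate all $g_{ij}(\pi)$ from $\lceil(8nm/\varepsilon)^2\rceil$ sampled profiles, so that $\mathbb E\,\mathrm{err}\le\varepsilon/8$. Define $\hat\jmath_i$ and $\mu_i$ as in Variant M. Replace each $s_i$ by $\hat\jmath_i$ independently with probability $\eta$, chosen below. Given the estimates, multilinearity shows that the expected new potential is $\bar\Phi(\pi^\eta)$.

**Step 2 (Relative smoothness).** By Lemma 3 and Bernstein's inequality, $\Pr(|W|>L')\le q/n^2$ for some $L'\ge1$ with

$$L'=O\big((\sqrt{n/q}+1/q)\log(n/q)\big)=O\Big(\frac{nm\log(nm/\varepsilon)}{\varepsilon\sqrt V}\Big).$$

Also $|W|\le n/q$. Any $Z$ with values in $[0,n]$ therefore satisfies $|\frac d{d\alpha}\mathbb E_{\pi^\alpha}Z|\le L'(\mathbb E_{\pi^\alpha}Z+1)$. Set $\eta=\varepsilon/(40L')$. On $0\le\alpha\le\eta$, the quantity $\mathbb E_{\pi^\alpha}Z+1$ stays within a factor $e^{\varepsilon/40}$ of its initial value.

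**Step 3 (Ascent).** Apply this to $Z_\mu=\sum_{i,j}\mu_i(j)X_{ij}$ and $Z_\pi=\sum_{i,j}\pi_i(j)X_{ij}$. Since $\mathbb E_\pi Z_\pi\le1$,

$$\frac d{d\alpha}\bar\Phi(\pi^\alpha)=\mathbb E_{\pi^\alpha}[Z_\mu-Z_\pi]\ge e^{-\varepsilon/40}\,\mathbb E_\pi[Z_\mu-Z_\pi]-2\big(e^{\varepsilon/40}-e^{-\varepsilon/40}\big).$$

The subtracted term is at most $\varepsilon/8$. Together with (11), this gives (10). Run $\lceil4/(\eta\varepsilon)\rceil=O(L'/\varepsilon^2)$ rounds and output a uniformly random iterate. □

### A.4 Proof of Lemma 4

**Step 1 (Masks).** If $\theta_p\ne0$, then $|z_p|<3$, and all later masks vanish. So at most one mask in (4) is nonzero. A mask that vanishes at a point does so with all its derivatives, because $\lambda$ has this property. Since $|\sigma|\le3$, $|\rho|\le8$ and $|h|\le6$, induction gives $|f_\ell|\le15Br_\ell$.

**Step 2 (Monotonicity).** The function $\rho$ is nondecreasing, and

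$$\partial_eh=\lambda'(|e|-1)\big(3+\operatorname{sgn}(e)\sigma(z)\big)\ge0,\qquad\partial_zh=\lambda(|e|-1)\chi(z)\ge0.$$

The derivative of the second sum in (4) with respect to $z_p$ vanishes unless $2\le|z_p|\le4$. On that range it has magnitude at most $15Br_{\ell-1}\|\lambda'\|_\infty=r_\ell$, while $\rho'=2$. Hence $\partial f_\ell/\partial z_p\ge r_\ell$ on that range, and $\partial f_\ell/\partial z_p\ge r_\ell\,\partial_zh(e_p,z_p)$ everywhere. For a variable in block $p$, the partial derivative of $f_\ell$ is at least $\theta_p$ times that of $f_{\ell-1}$.

**Step 3 (Part (a)).** Induct on the level. At level $0$ we have $\sigma'=1$ on $[-2,2]$. At level $\ell$, let $p$ be least with $|z_p|\le4$. It exists because $z_B$ is the last variable.

If $|z_p|\ge2$, then $z_p$ is the required variable by Step 2. If $|z_p|<2$ and $|e_p|\ge2$, then $\partial_zh=1$ and $z_p$ again works. Otherwise $\theta_p=1$ and $|e_p|<2$, so the induction hypothesis applies to block $p$.

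**Step 4 (Part (b)).** The functions $\chi,\beta,\rho$ are constant on $[-1,1]$, so no mask or $\rho$ term changes. The two arguments of an $h$ term are consecutive variables. If the first has index at least $\tau$, the term is zero before and after the change. Otherwise neither argument changes.

It remains to consider $\sigma(w_t)$ for a level-$0$ variable with $t>\tau$. Take the smallest copy containing both $w_{t-1}$ and $w_t$. In that copy, $w_{t-1}$ is some $z_p$ and $w_t$ begins block $p+1$. The factor $\Theta$ multiplying $\sigma(w_t)$ therefore contains $\beta(w_{t-1})=0$. □

### A.5 Proof of Lemma 5

Write $r=r_{\ell(t)}$.

**Step 1 (The smoothed median).** We have $|\mathsf M(z)-\operatorname{median}(z)|\le\frac1{20}$. The derivative $\partial_d\mathsf M$ is the probability that coordinate $d$ attains the median of $z+\zeta$. These derivatives are nonnegative and sum to one. If $\partial_d\mathsf M(z)>0$, then $|z_d-\mathsf M(z)|\le\frac3{20}$.

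To differentiate a second time, move the derivative onto the density of $\zeta$. The events just described partition the probability space up to a null set. Hence $\sum_d|\partial_{d'}\partial_d\mathsf M|=O(1)$ for each $d'$. The chain rule now gives

$$\|\nabla w_t\|_1=O(1/r),\qquad\|\nabla^2w_t\|_1=O(D/r^2).\tag{12}$$

**Step 2 (Part (a)).** By Hoeffding's inequality, $|y_{td}(x)|\le\omega$ for all $d$, except with probability $2De^{-\omega^2n/2}\le n^{-c-3}$. Condition on such vectors $\xi_{td}$. Every argument of $\psi_t$ then has magnitude at most $I_t+\pi\le2\pi I_t$. The inputs to $\mathsf M$ are therefore independent cosines of uniform angles.

Each input exceeds $\frac1{20}$ with probability $\frac12-\frac1\pi\arcsin\frac1{20}\le\frac12-0.0159$, and the lower tail is symmetric. By Hoeffding's inequality the median lies in $[-\frac1{20},\frac1{20}]$, except with probability $2e^{-D/2000}\le2n^{-c-3}$. In that case $|w_t|\le1$.

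**Step 3 (Parts (b) and (c)).** Choose $d$ with $\partial_d\mathsf M\ge1/D$. If $|w_t|\le4$, input $d$ has magnitude at most $0.4+0.15=0.55$. Its argument thus lies in the cosine range, where $|\psi_t'|\ge\sqrt{1-0.55^2}>0.8$. This proves (b).

If $\psi_t'\ne0$ at input $d$, then $|y_{td}|\le r(2\pi I_t+\pi+\frac14)\le2\pi\omega+9.7r\le16\omega$. This proves (c).

**Step 4 (Part (d)).** By Step 1 of A.4, at any point all but at most one of the terms $\Theta H$ of $G_\ell$ vanish with all their derivatives.

In the remaining term, $\Theta$ is a product of factors in $[0,1]$. There are at most $B$ factors for each level $\ell'>\ell$, each a fixed smooth function of one key of that level. Since $B\sum_{\ell'>\ell}1/r_{\ell'}\le1/r_\ell$, (12) gives

$$\|\nabla\Theta\|_1=O(1/r_\ell),\qquad\|\nabla^2\Theta\|_1=O(D/r_\ell^2).$$

The function $H$ is $r_\ell$ times a sum of at most $2B$ fixed smooth functions. Each involves at most two keys, whose scales are at least $r_\ell/R$. Hence

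$$|H|=O(Br_\ell),\qquad\|\nabla H\|_1=O(BR),\qquad\|\nabla^2H\|_1=O(BR^2D/r_\ell).$$

The product rule and $R=O(B)$ complete the proof. All implied constants are absolute. □

### A.6 Proof of Lemma 6

By Lemma 5(d), the term $\chi(y_0/r_\ell)G_\ell$ has gradient norm $O(P)$ and Hessian norm $O(P/r_\ell)$. The square-root term obeys bounds of the same order. Summing over $k+1=o(\log n)$ geometrically increasing scales gives both norm bounds.

For all agents $i,i'$,

$$n^2\,\partial_i\partial_{i'}F=\sum_{\iota,\iota'}\xi_\iota(i)\,\xi_{\iota'}(i')\,\partial_\iota\partial_{\iota'}\Psi.$$

The term $\chi(y_0/r_\ell)G_\ell$ contributes $O(P/r_\ell)$ when $|y_0|\le3r_\ell$, and zero otherwise. The corresponding square-root term contributes

$$-\Lambda r_\ell^2(r_\ell^2+y_0^2)^{-3/2}.$$

This is always negative, and is at most $-\Lambda/(32r_\ell)$ when $|y_0|\le3r_\ell$. For large $C_2$, all second partial derivatives of $F$ are therefore nonpositive. Integrating over two-dimensional faces of the cube shows that $v_+$ is submodular.

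Finally $|\partial_iF|\le\Gamma/n$, so one flip changes $F/(6\Gamma)$ by at most $\frac1{3n}$. The marginals of $v_+$ thus lie in $[0,\frac2{3n}]$. This gives monotonicity, and the two full coalitions have total value at most $\frac23+\frac13$. □

### A.7 Proof of Lemma 7

Write $\Psi_\iota=\partial_\iota\Psi(y(x))$, so that $\partial_iF(x)=\frac1n\sum_\iota\Psi_\iota\,\xi_\iota(i)$.

**Step 1 (A large partial derivative).** We have

$$\Psi_0=\sum_\ell\Big[\frac{\chi'(y_0/r_\ell)\,G_\ell}{r_\ell}-\frac{\Lambda y_0}{\sqrt{r_\ell^2+y_0^2}}\Big].$$

For large $C_2$, the first term in each bracket has magnitude at most $\|\lambda'\|_\infty P\le\Lambda/4$. It vanishes unless $|y_0|\ge2r_\ell$, and then the second term has magnitude at least $2\Lambda/\sqrt5$. Every bracket thus has sign opposite to $y_0$, and $\Psi_0y_0\le0$.

If $|y_0|>2r_0$, the bracket $\ell=0$ gives $|\Psi_0|\ge\Lambda/2\ge8/D$. If $|y_0|\le2r_0$, all cutoffs in (6) equal one, and $\Psi_{td}=(\partial f_k/\partial w_t)(\partial w_t/\partial y_{td})$. Lemmas 4(a) and 5(b) then give a pair $(t,d)$ with $|\Psi_{td}|\ge8/D$. In both cases some index $\iota^*$ has $|\Psi_{\iota^*}|\ge8/D$.

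**Step 2 (The gap of $F$).** Incoherence gives

$$\sum_i|\partial_iF(x)|\ge\Big|\sum_i\xi_{\iota^*}(i)\,\partial_iF(x)\Big|\ge\frac8D-\omega\Gamma.$$

By Lemma 5(c) and $\Psi_0y_0\le0$, we have $\sum_ix_i\partial_iF(x)=\sum_\iota\Psi_\iota y_\iota\le16\omega\Gamma$. Since $\omega\Gamma=1/(5D)$,

$$\sum_i\big(|\partial_iF(x)|-x_i\partial_iF(x)\big)\ge\frac4D.\tag{13}$$

**Step 3 (From $F$ to the game).** Identify $\mathbf s\sim\pi$ with a point of $\{\pm1\}^n$. By (7), $\Phi(\mathbf s)=F(\mathbf s)/(6\Gamma)$ plus a constant. Hence

$$\mathsf{Ex}(\pi)=\frac1{6\Gamma}\sum_i\big(|\Delta_i|-x_i\Delta_i\big),\qquad\Delta_i=\tfrac12\,\mathbb E\big[F(1,\mathbf s_{-i})-F(-1,\mathbf s_{-i})\big].$$

Here $\Delta_i$ is the expectation of $\partial_iF(z,\mathbf s_{-i})$ for $z$ uniform on $[-1,1]$. Lemma 6 therefore gives

$$\sum_i|\Delta_i-\partial_iF(x)|\le O(P/r_0)\,\big(\mathbb E\|y(\mathbf s)-y(x)\|_\infty+2/n\big).$$

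Each variable $n(y_\iota(\mathbf s)-y_\iota(x))$ is a sum of independent centered terms. The terms are bounded by $2$, and their total variance is $\sum_i(1-x_i^2)\le4V$. There are $KD+1\le n^2$ indices, so Bernstein's inequality and a union bound give

$$\mathbb E\|y(\mathbf s)-y(x)\|_\infty=O\big(\sqrt{V+1}\,\log n/n\big).$$

By the choice of $r_0$, we obtain $\sum_i|\Delta_i-\partial_iF(x)|=O(1/(D\log n))\le1/D$. The map $z\mapsto|z|-x_iz$ is $2$-Lipschitz. Thus (13) yields $\mathsf{Ex}(\pi)\ge1/(3D\Gamma)$, which is $\Theta((\log n)^{-6})$. □

### A.8 Proof of Theorem 3

Use the game (7) with random seeds. The bound on $K$ is (5). The seeds fail to be incoherent with probability at most $2n^4e^{-\omega^2n/2}=O(1/n)$.

**Step 1 (An ideal run).** Fix the algorithm's randomness. The function $v_-$ does not depend on the seeds. Neither does $F(x^\emptyset)$, because $y_0=-1$ makes every cutoff in (6) zero. We may therefore treat each query as an evaluation of $F$.

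Let $F^{(\tau)}$ be $F$ with all keys after key $\tau$ replaced by zero. It depends only on seeds $1,\dots,\tau$. In the *ideal run*, round $\tau$ is answered using $F^{(\tau)}$. The queries in that round then depend only on seeds $1,\dots,\tau-1$. Since there are fewer than $K$ rounds, the output list is independent of seed $K$.

**Step 2 (Dormancy).** Apply Lemma 5(a) and a union bound over at most $K^2n^c\le n^{c+2}$ pairs of a point and a key. With probability $1-O(1/n)$, both of the following hold in the ideal run:

- At every query in round $\tau$, all keys $t\ge\tau$ are dormant.
- Key $K$ is dormant at the mean vector of every listed profile.

**Step 3 (The real run).** On this event, Lemma 4(b) gives $F=F^{(\tau)}$ at every query in round $\tau$. By induction on $\tau$, the real and ideal runs coincide. Lemma 7 then applies to each listed profile of spread at most $V$. Averaging over the algorithm's randomness completes the proof. □

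### A.9 Proofs of the corollaries

*Proof of Corollary 1.* Theorem 1 gives the upper bounds in both models. For the lower bounds, take $m=2$, exact payoffs and $\varepsilon=\frac12(\log n)^{-7}$. By Markov's inequality, an algorithm with expected error at most $\varepsilon$ has error at most $(\log n)^{-7}$ with probability at least $\frac12$. Theorem 3 with $V=n$ forces $n^{1/2-o(1)}$ rounds, and with $V=0$ it forces $n^{1-o(1)}$ rounds. Here $\mathrm{poly}(m,1/\varepsilon)=n^{o(1)}$, so the exponents follow. □

*Proof of Corollary 2.* Use the ground set $[n]\times\{+,-\}$, where an independent set has at most one element for each agent. Let $S_\pm=\{i:(i,\pm)\in S\}$ and $f(S)=v_+(S_+)+v_-(S_-)$, using the games of Theorem 3 with $V=0$. Then $f(\mathrm{OPT})\le1$.

Suppose $S$ satisfies (3), and assign every missing agent to the additive task $-$. This changes none of the quantities $f(e\mid S-e)$ and can only increase the subtracted sum. So (3) still holds, and $S$ is now a pure profile $\mathbf s$. Maximizing its left side over $S'$ gives exactly $\mathsf{Ex}(\mathbf s)$. Thus $\mathsf{Ex}(\mathbf s)\le(\log n)^{-7}$, and Theorem 3 applies. □
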